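\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\SK}{\hat S^{\mathrm K}}
\newcommand{\FDP}{\mathrm{FDP}_{\mathrm{dir}}}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm{dir}}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{\bf Optimal Power under FDR Control in Transformational Sparsity: Certified Split Knockoffs}
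\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split Knockoffs control the false discovery rate (FDR) when a linear transformation of the regression coefficients is sparse. That guarantee leaves open how many discoveries are possible. We introduce \emph{Certified Split Knockoffs}, which keep every discovery of Split Knockoff+ at level $q$, add a set whose signs are verified jointly by a quadratic statistic, and control the directional FDR at the same level $q$ in finite samples. The addition is paid for by a reserve that the knockoff inequality leaves unused. For every full-rank design, every transformation and every signal, we then determine the best power compatible with directional FDR control, up to a constant factor in the noise variance and an additive term of order $q$. This yields a necessary and sufficient condition for full power. Given an accurate pilot estimate, the certified set attains the bound, and for weak signals the combined selector reaches full power at the cost of one logarithmic factor. For total variation and fused LASSO signals with few pieces and $k$ nonnulls, the threshold for the standardized effects is $k^{-1/4}$. In comparison, Split Knockoff+ needs effects of constant order, and calibrated knockoffs need effects of order at least $(\log k)^{-1/2}$.
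\end{abstract}

\tableofcontents

\section{Introduction}

Many selection problems concern contrasts of a parameter. The edges of an image are differences of adjacent pixels \citep{ROF}, and a copy number profile is described by its nonzero levels and its jumps \citep{fused}. Contrasts of this kind are highly structured. A long boundary can be located accurately even if each difference along it is much smaller than the noise. This paper asks when such contrasts can also be reported with an error guarantee that does not assume the structure.

We work in the transformational sparsity model
\begin{equation}\label{eq:model}
y=X\beta^*+\varepsilon,\qquad \gamma^*=D\beta^*,\qquad \varepsilon\sim\Nm(0,\sigma^2I_n).
\end{equation}
Here $X\in\R^{n\times p}$ has rank $p<n$, the matrix $D\in\R^{m\times p}$ has nonzero rows $D_1^T,\dots,D_m^T$, and both $\beta^*$ and $\sigma>0$ are unknown. The case $m>p$ is allowed. Let $S_1=\supp(\gamma^*)$ and $k=|S_1|$. With $V=D(X^TX)^{-1}D^T$, the standardized effects and the correlations of their least squares estimates are
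\[
\mu_i=\frac{\gamma_i^*}{\sigma\sqrt{V_{ii}}},\qquad \rho_{ij}=\frac{V_{ij}}{\sqrt{V_{ii}V_{jj}}}.
\]

\paragraph*{Example.} Let $\beta^*$ be an image of a large rectangle of unknown position and height, and let $D$ be the difference operator of the pixel grid. Suppose that the design is well conditioned, so that the $k$ boundary edges have effects of a common order $\mu$. If $\mu=k^{-1/5}$, every run of Split Knockoff+ at level $q$ returns the empty set with probability at least $1-q-o(1)$. The enlargement constructed below has the same level and power tending to one. If $\mu\ll k^{-1/4}$, no FDR controlling method has power above $3q+o(1)$. Section~\ref{sec:tv} gives the details.

\medskip
A selector reports a set $\hat S$ and a sign $\hat r_i\in\{\pm1\}$ for each $i\in\hat S$. A discovery is \emph{correct} if $\hat r_i\gamma_i^*>0$. Writing $K$ for the number of correct discoveries, define
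\[
\FDP=\frac{|\hat S|-K}{|\hat S|\vee1},\qquad \FDR=\E[\FDP],\qquad \Pow=\frac{\E K}{k},
\]
where power is considered only for $k\ge1$. A selector is \emph{valid at level $q$} if $\FDR\le q$ for all values of $(\beta^*,\sigma)$. This implies control of the FDR of \citet{BH}.

The knockoff filter of \citet{BC15,BC19} is valid for $D=I_p$. \citet{CSYa} treated general $D$ by Split Knockoffs, and their Theorem~1 bounds the FDR of Split Knockoff+ by $q$. Later work covers directional errors \citep{CSYb} and random designs \citep{CLSY}. For $D=I_p$, \citet{Freestone} let the response guide the knockoff construction, and \citet{LF} bound the power of all fixed-design knockoff filters. Conditional calibration \citep{FL} gives finite-sample FDR control for correlated $t$-statistics. The closest predecessor of our method is the calibrated knockoff procedure of \citet{LFL}, which spends unused FDR budget on fallback tests of single hypotheses. We take from it the idea of enlarging a knockoff selection without changing its level. The e-closure principle \citep{Xu} uniformly improves several other procedures, but its application to knockoffs in that paper adds flexibility without adding discoveries.

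We improve the Split Knockoff+ theorem in two respects. First, under its assumptions and at its level, we control the directional FDR of a superset of its selection. Second, we prove power guarantees that match a bound holding for \emph{all} valid selectors. In particular, full power at a vanishing level is possible if and only if some $R\subseteq S_1$ with $|R|/k\to1$ satisfies
\begin{equation}\label{eq:criterion}
\frac1{k^2}\sum_{i,j\in R}\frac{\rho_{ij}^2+(n-p)^{-1}}{\mu_i^2\mu_j^2}\longrightarrow0 .
\end{equation}
This condition allows all effects to vanish at a polynomial rate. We prove that neither Split Knockoff+ nor the calibrated procedures above can reach that regime.

Our certificate uses the risk estimation device behind honest confidence balls \citep{Li89,Baraud,RvdV}. Bounding the number of false discoveries by joint tests goes back to \citet{GW} and \citet{GS}, and our converse uses the mixture method of minimax testing \citep{IS}. The new steps are a quantitative reserve in the knockoff inequality, a way to add a whole set within that reserve, and a duality that makes the certificate optimal for every $(X,D,\beta^*)$.

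\subsection{Organization of the paper}
\begin{itemize}
\item Section~\ref{sec:method} constructs Certified Split Knockoffs.
\item Section~\ref{sec:fdr} states the FDR guarantee and reduces it to three lemmas.
\item Section~\ref{sec:power} gives the matching bounds on power.
\item Section~\ref{sec:disc} proves a barrier for earlier methods and treats total variation and the fused LASSO.
\item Section~\ref{sec:concl} concludes with the limitations of the results.
\end{itemize}
The remaining proofs are collected in Appendix~\ref{sec:proofs}.

\section{The Certified Split Knockoff Method}\label{sec:method}

As in \citet{CSYa}, the observations are divided into $\D_1$ and $\D_2$, where $\D_2$ has $n_2\ge m+p$ rows. Split Knockoffs are run without modification and may use all of $\D_1$. For the new step, $\D_1$ is divided again into a pilot sample $\D_0=(X_0,y_0)$ and a certification sample $\D_c=(X_c,y_c)$, of sizes $n_0$ and $n_c$. The divisions do not depend on the noise, and we condition on them.

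\subsection{Knockoff Signs on the Second Dataset}

Fix $q\in(0,1]$. Take any run of Split Knockoff+ at level $q$, with relaxation parameter $\nu>0$, separation parameters $s_i>0$, and any of the statistics $W\in\{W^{\mathrm S},W^{\mathrm S\tau},W^{\mathrm{BC}}\}$. It selects $\{i:W_i\ge T\}$, where $T$ is the least nonzero $|W_j|$ such that
\[
1+\#\{i:W_i\le-T\}\le q\,(1\vee\#\{i:W_i\ge T\}),
\]
and it selects nothing if no such $T$ exists. We need three facts from \citet[Section~3.1 and the proof of Lemma~1]{CSYa}. In their notation, $\tilde\gamma_i=-\zeta_i/s_i$.
\begin{enumerate}
\item[(K1)] The feature significances $Z_i\ge0$, and the reference signs $r_i\in\{\pm1\}$ for $Z_i>0$, are functions of $\D_1$.
\item[(K2)] Given $\D_1$, there are independent linear statistics $\tilde\gamma_i\sim\Nm(\gamma_i^*,\sigma^2\Delta_i)$ of the responses in $\D_2$, where $\Delta_i=(2-\nu s_i)/(n_2s_i)$.
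\item[(K3)] If $W_i>0$, then $W_i=Z_i$. If $Z_i>0$ and $r_i\tilde\gamma_i<0$, then $W_i\le-Z_i$.
\end{enumerate}
By the Gauss--Markov theorem, $\Delta_i\ge V_{ii}$.

List the $m'\le m$ indices with $Z_i>0$ in decreasing order of $Z_i$, breaking ties by index. Give $i$ the \emph{label} $\sign(r_i\tilde\gamma_i)$. Let $P_j$ and $N_j$ count the positive and negative labels in the first $j$ positions, and put
\[
J=\max\{j\le m':1+N_j\le qP_j\},\qquad \max\emptyset=0 .
\]
Let $\SK$ consist of the indices with positive labels in the first $J$ positions.

\begin{proposition}[Inclusion]\label{prop:incl}
The Split Knockoff+ selection is almost surely contained in $\SK$.
\end{proposition}

\subsection{Candidate Set on the Pilot Sample}\label{sec:cand}

The tuning parameters are a tolerance $\eta\in(0,1)$, a failure probability $\delta\in(0,1)$, and an anticipated pilot error $B\ge0$. Suppose that $X_c$ has rank $p$ and $d=n_c-p\ge1$. Otherwise the certified set defined below is taken to be empty.

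Put $a_i=(X_c^TX_c)^{-1/2}D_i$. For $\gamma\in\R^m$ and weights $v\in[0,1]^m$ vanishing outside $\supp(\gamma)$, write $|v|=\sum_iv_i$ and
\begin{equation}\label{eq:A}
A_\gamma(v)=\sum_{i\in\supp(\gamma)}v_i\frac{a_ia_i^T}{\gamma_i^2},\qquad
\Psi_B(A)=\|A\|_F+\frac{\tr A}{\sqrt d}+B\|A\|_{\op}.
\end{equation}
A set is identified with its indicator vector. On positive semidefinite matrices, $\Psi_B$ is convex, positively homogeneous and increasing.

Let $\chi_-$ and $\chi_+$ be the $\delta/5$ and $1-\delta/5$ quantiles of $\chi^2_d$, and define
\[
x=\log\frac5\delta,\qquad \omega=\frac{\chi_+}{\chi_-},\qquad
\Lambda=\max\{28x\omega,\ 2\sqrt d(\omega-1)\},\qquad t_*=\frac{\eta^2}{4\Lambda}.
\]

From $\D_0$ compute any pilot estimates $\hat\beta$ and $\hat\sigma>0$, and set $\hat\gamma=D\hat\beta$. Let $\hat v$ be the solution of least Euclidean norm of the convex program
\begin{equation}\label{eq:program}
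\text{maximize } |v|\quad\text{subject to}\quad \hat\sigma^2\Psi_B(A_{\hat\gamma}(v))\le t_*|v|,
\end{equation}
over $v\in[0,1]^m$ vanishing outside $\supp(\hat\gamma)$. The candidate set is $\hat R=\{i:\hat v_i\ge\eta\}$, with signs $\sign(\hat\gamma_i)$.

\subsection{Certificate and Final Selector}

Every candidate with an incorrect sign contributes at least one to
\[
L=\sum_{i\in\hat R}(1-\gamma_i^*/\hat\gamma_i)^2 .
\]
This sum can be estimated well even when none of its terms can. Let $\bar\gamma$ be the least squares estimate of $\gamma^*$ on $\D_c$, with residual sum of squares $\mathrm{RSS}$. Put $\sigma_-^2=\mathrm{RSS}/\chi_+$, $\sigma_+^2=\mathrm{RSS}/\chi_-$ and $A=A_{\hat\gamma}(\hat R)$, and define
\[
U=2\Big\{\sum_{i\in\hat R}(1-\bar\gamma_i/\hat\gamma_i)^2-\sigma_-^2\tr A+6x\sigma_+^2\|A\|_F\Big\}.
\]

\paragraph*{Certified set.} Set $Q=\hat R$ if $U\le\eta|\hat R|$, and $Q=\emptyset$ otherwise.

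\paragraph*{Certified Split Knockoffs.} Compute $Q$ with $\delta=\delta_q:=q/\{16(m+1)^2\}$. With $\Phi$ the standard normal distribution function, let
\[
G=\sum_{i\in Q}\Phi\Big(-\frac{2|\hat\gamma_i|}{\sigma_-\sqrt{\Delta_i}}\Big),\qquad
h=\Big\lceil\eta|Q|+36\log\frac{2(m+1)}q\Big\rceil .
\]
The number $G$ is a cautious forecast of how many members of $Q$ will be lost to negative labels. The final selector is
\begin{equation}\label{eq:final}
\hat S=\begin{cases}\SK\cup Q,& G\ge17h/q,\\ \SK,& G<17h/q.\end{cases}
\end{equation}
In the first case the members of $Q$ carry the signs $\sign(\hat\gamma_i)$. All other discoveries carry the signs $r_i$. The choice between the two cases depends only on $\D_1$.

\section{FDR Control of Certified Split Knockoffs}\label{sec:fdr}

No accuracy is required of the pilot in this section.

\begin{theorem}[FDR Control]\label{thm:fdr}
For every transformation $D$, every pilot, every $\eta\in(0,1)$ and every $B\ge0$, the following hold.
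\begin{itemize}
\item[(a)] For every $q\in(0,1]$ and every run of Split Knockoff+ at level $q$, the selector \eqref{eq:final} almost surely contains the selection of that run, and $\FDR(\hat S)\le q$.
\item[(b)] For every $\delta\in(0,1)$, the certified set satisfies
\[
\Prob[\FDP(Q)>\eta]\le\delta\qquad\text{and}\qquad\FDR(Q)\le\max\{\eta,\delta\}.
\]
\end{itemize}
\end{theorem}

Part (b) does not involve $\D_2$. Thus $Q$ can be used alone with $n_c\ge p+1$, however large $m$ is. Both parts rest on the following lemma.

\begin{lemma}[Certificate]\label{lem:cert}
There is an event $\Ev$ determined by $\D_1$, with $\Prob[\Ev\mid\D_0]\ge1-\delta$, on which
\[
\sigma^2/\omega\le\sigma_-^2\le\sigma^2\qquad\text{and}\qquad L\le U\le\Lambda\{L+\sigma^2\Psi_0(A)\}.
\]
If $d\ge16x$, then $\omega\le4$ and $\Lambda\le91x$. In particular, $\sup_{d\ge1}\Lambda<\infty$ for each $\delta$.
\end{lemma}

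For part (a), we must find room for the failure probability $\delta_q$ in both cases of \eqref{eq:final}.

\subsection{Case I: The Certified Set Is Not Added}

The usual supermartingale argument gives the bound $q$ and leaves no room. We replace it by an exact formula for the FDR. Since $J$ is the \emph{last} admissible position, the labels cannot always meet the threshold with equality, and a random walk estimate quantifies the loss.

\begin{lemma}[Reserve]\label{lem:reserve}
Almost surely, $\E[\FDP(\SK)\mid\D_1]\le q-\delta_q$.
\end{lemma}

\subsection{Case II: The Certified Set Is Added}

On $\Ev$, the set $Q$ contains at most $h$ errors. The rule \eqref{eq:final} ensures that it very probably contributes at least $8h/q$ new discoveries. The larger denominator then compensates for the errors.

\begin{lemma}[Enlargement]\label{lem:add}
On $\Ev\cap\{G\ge17h/q\}$, we have $\E[\FDP(\hat S)\mid\D_1]\le q-\delta_q$.
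\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
The inclusion in (a) follows from Proposition~\ref{prop:incl}. Lemmas~\ref{lem:cert}--\ref{lem:add} give $\FDR(\hat S)\le q-\delta_q+\Prob[\Ev^c]\le q$.

For (b), condition on $\D_0$. This fixes the fraction $f$ of incorrect signs in $\hat R$, and $f|\hat R|\le L$. If $f\le\eta$, then $\FDP(Q)\le\eta$ surely. If $f>\eta$, then $Q\ne\emptyset$ forces $U<L$, which has conditional probability at most $\delta$.
\end{proof}

\section{Optimal Selection Power}\label{sec:power}

Power is governed by the \emph{certifiable fraction}
\[
\kappa_c(t)=\frac1k\max\big\{|R|:\ R\subseteq S_1,\ \sigma^2\Psi_B(A_{\gamma^*}(R))\le t|R|\big\},\qquad t>0 .
\]
Let $\kappa(t)$ denote the same quantity with $B=0$ and with $(X_c,d)$ replaced by $(X,n-p)$ in \eqref{eq:A}. With this replacement,
\begin{equation}\label{eq:explicit}
\sigma^2\Psi_0(A_{\gamma^*}(R))=\Big(\sum_{i,j\in R}\frac{\rho_{ij}^2}{\mu_i^2\mu_j^2}\Big)^{1/2}+\frac1{\sqrt{n-p}}\sum_{i\in R}\frac1{\mu_i^2}.
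\end{equation}
Both fractions are nondecreasing in $t$ and depend on $(t,\sigma)$ only through $t/\sigma^2$. Call the pilot \emph{accurate} if
\[
\|X_c(\hat\beta-\beta^*)\|_2^2\le B\sigma^2\qquad\text{and}\qquad \sigma^2/2\le\hat\sigma^2\le2\sigma^2 .
\]

\begin{theorem}[Power of the Certified Set]\label{thm:power}
On $\Ev$, if the pilot is accurate, $Q$ contains at least $k\{\kappa_c(t_*/16)-5\eta\}$ correct discoveries. Consequently,
\[
\Pow(Q)\ge\kappa_c(t_*/16)-5\eta-\delta-\Prob[\text{the pilot is not accurate}].
\]
\end{theorem}

The converse applies to selectors that use all the data, are randomized, or are designed with the particular $\beta^*$ in mind.

\begin{theorem}[Limit on the Power of Any Valid Selector]\label{thm:converse}
Every selector that is valid at level $q$ satisfies, at every $(\beta^*,\sigma)$ with $k\ge1$ and for every $\eta\in(0,1)$,
\[
\Pow\le\kappa(288\eta^{-4})+4q+4\eta .
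\]
\end{theorem}

Let $\Pow^*_q$ be the supremum of the power at $(\beta^*,\sigma)$ over all selectors valid at level $q$.

\begin{corollary}[Optimal Power at Every Instance]\label{cor:opt}
For $0<\eta\le q<1$, there is $t_\eta>0$ depending only on $\eta$ such that
\[
\kappa(t_\eta)-6\eta\le\Pow_q^*\le\kappa(288\eta^{-4})+4q+4\eta .
\]
Moreover, for any sequence of instances of \eqref{eq:model}, the following are equivalent.
\begin{itemize}
\item[(i)] There are selectors, valid at levels tending to zero, whose power tends to one.
\item[(ii)] $\kappa(t)\to1$ for every $t>0$.
\item[(iii)] Condition \eqref{eq:criterion} holds for some sets $R\subseteq S_1$ with $|R|/k\to1$.
\end{itemize}
\end{corollary}

The lower bound in the corollary uses a constant pilot tailored to the instance. A pilot learned from the data does as well if $B$ is not too large. To see this, suppose that for some $c\ge1$,
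\[
X_c^TX_c\succeq X^TX/c,\qquad d\ge(n-p)/c,
\]
and that the matrix $A_{\gamma^*}(R)$ of a set attaining $\kappa(t)$ satisfies $B\|A_{\gamma^*}(R)\|_{\op}\le c\|A_{\gamma^*}(R)\|_F$. The nonzero eigenvalues of this matrix are those of $(V_{ij}/(\gamma_i^*\gamma_j^*))_{i,j\in R}$, so passing from $X$ to $X_c$ multiplies each by at most $c$. Hence $\kappa_c(2c^2t)\ge\kappa(t)$. Under these conditions with $t=288\eta^{-4}$, the set $Q$ with an accurate pilot matches any valid selector up to $4q+9\eta+\delta$, once the noise variance is divided by a constant depending only on $(c,\eta,\delta)$.

Keeping all the Split Knockoff+ discoveries requires $\delta=\delta_q$, which costs a factor $\log m$.

\begin{theorem}[Full Power of Certified Split Knockoffs]\label{thm:full}
Fix $q$ and consider instances with $m\ge2$ and $\min\{k,d\}/\log m\to\infty$. Suppose that the pilot is accurate with probability tending to one, and that $\kappa_c(t/\log m)\to1$ for every $t>0$. Suppose also that one of the following holds:
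\begin{itemize}
\item[(i)] $\max_i|\mu_i|=O(1)$;
\item[(ii)] the first $k\wedge m'$ positions of the Split Knockoff ordering contain $k-o_P(k)$ indices with $r_i\gamma_i^*>0$.
\end{itemize}
If $\eta\to0$ sufficiently slowly, then $\Pow(\hat S)\to1$.
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{A Barrier for Methods That Treat One Null at a Time}

Many FDR proofs bound the contribution of each null separately. Adapting the language of \citet{LFL}, call a selector \emph{budgeted at level $q$} if there are statistics $b_i\ge0$ with $\sum_{i=1}^mb_i\le q$ almost surely, such that
\[
\E_{\beta,\sigma}\Big[\frac{1\{i\in\hat S\}}{|\hat S|\vee1}\Big]\le\E_{\beta,\sigma}[b_i]\qquad\text{whenever }D_i^T\beta=0 .
\]
The validity proofs of \citet{BY}, of \citet{FL}, and of \citet{WR} with one e-value per hypothesis establish this with $b_i=q/m$.

\begin{proposition}[Barrier]\label{prop:barrier}
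Let $\bar\mu=\max_i|\mu_i|$.
\begin{itemize}
\item[(a)] Split Knockoff+ selects a nonempty set with probability at most $q\Phi(\bar\mu)/\Phi(-\bar\mu)$.
\item[(b)] Every selector budgeted at level $q$ has
\[
\Pow\le q+q\exp\big(\bar\mu\sqrt{2\log k}\big)+\bar\mu/\sqrt{2\pi}.
\]
\item[(c)] Both $\SK$ and the calibrated knockoffs of \citet{LFL} are budgeted at level $q$.
\end{itemize}
\end{proposition}

The bound in (b) holds for every choice of pilot, ranking and fallback statistic. It does not cover e-closure in general, since every FDR controlling procedure, ours included, has such a representation.

\subsection{Total Variation and the Fused LASSO}\label{sec:tv}

Consider either of two settings, both with $m>p$ for large $p$.
\begin{itemize}
\item $D$ is the edge difference operator of the $\sqrt p\times\sqrt p$ grid, and $\beta^*$ is a linear combination of at most $\ell$ indicators of rectangles.
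\item $D$ stacks $I_p$ on the first difference operator of a line, and $\beta^*$ is a linear combination of at most $\ell$ indicators of intervals. This is the transformation $D_3$ of \citet{CSYa}.
\end{itemize}
The bound $\ell$ is known, while positions, heights and $\sigma$ are not. Assume that $n_0,n_c\ge2p$ and that all eigenvalues of $X^TX$, $X_0^TX_0$ and $X_c^TX_c$ are of order $n$. Let $\hat\beta$ be the least squares fit over the stated class on $\D_0$, and let $\hat\sigma^2$ be the residual variance of unrestricted least squares on $\D_0$. Take $B=C\ell\log p$, where $C$ is a large constant depending only on the eigenvalue bounds.

\begin{corollary}[The Threshold $k^{-1/4}$]\label{cor:tv}
Let $p\to\infty$, $\ell\log p=O(\sqrt k)$, and $|\mu_i|\asymp\mu$ uniformly over $i\in S_1$. Fix $q$.
\begin{itemize}
\item[(a)] If $\mu^2\sqrt k\to\infty$ and $\eta=\delta\to0$ slowly enough, then $Q$ is valid at a vanishing level and its power tends to one.
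\item[(b)] If $\mu^2\sqrt k/\log m\to\infty$, $\mu=O(1)$ and $\eta\to0$ slowly enough, then $\Pow(\hat S)\to1$.
\item[(c)] If $\mu^2\sqrt k\to0$, every selector valid at level $q$ has power at most $4q+o(1)$. For a single rectangle that avoids the border of the grid and has both sides at least two, control of the ordinary FDR already forces power at most $3q+o(1)$.
\item[(d)] If $\mu\to0$, Split Knockoff+ has power at most $q+o(1)$. If $\mu^2\log k\to0$, every budgeted selector has power at most $2q+o(1)$.
\end{itemize}
\end{corollary}

Thus $Q$ tolerates a noise variance larger than Split Knockoff+ does by any factor $o(\sqrt k)$, and by (c) this order cannot be improved. The piecewise constant structure is used only for power. Theorem~\ref{thm:fdr} continues to hold if that structure is absent.

\section{Conclusion}\label{sec:concl}

Split Knockoff+ can be enlarged at its own level by a jointly certified set. The quantity that controls the certificate also limits every valid selector, which gives the criterion \eqref{eq:criterion} for arbitrary transformations.

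The results concern guarantees and rates, and we report no experiments. The constants are conservative, so the rule \eqref{eq:final} adds $Q$ only when $Q$ is very large. A single selector attains the optimal rate over a class of signals provided that an accurate pilot is available; we do not claim optimality when the term $B\|A\|_{\op}$ dominates $\Psi_B$. We also do not know whether the factor $\log m$ in Theorem~\ref{thm:full} is necessary for selectors that contain Split Knockoff+.

\begin{thebibliography}{99}\small
\bibitem[Baraud(2004)]{Baraud} Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551.
\bibitem[Barber and Cand\`es(2015)]{BC15} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\bibitem[Barber and Cand\`es(2019)]{BC19} Barber, R. F. and Cand\`es, E. J. (2019). A knockoff filter for high-dimensional selective inference. \emph{Ann. Statist.} 47, 2504--2537.
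\bibitem[Barber et~al.(2020)]{BCS} Barber, R. F., Cand\`es, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48, 1409--1431.
\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\bibitem[Benjamini and Yekutieli(2001)]{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\bibitem[Cao et~al.(2024a)]{CSYa} Cao, Y., Sun, X. and Yao, Y. (2024a). Controlling the false discovery rate in transformational sparsity: Split Knockoffs. \emph{J. R. Stat. Soc. B} 86. arXiv:2103.16159.
\bibitem[Cao et~al.(2024b)]{CSYb} Cao, Y., Sun, X. and Yao, Y. (2024b). Split Knockoffs for multiple comparisons: controlling the directional false discovery rate. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2310.07605.
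\bibitem[Cao et~al.(2025)]{CLSY} Cao, Y., Lin, H., Sun, X. and Yao, Y. (2025). Gold after randomized sand: Model-X Split Knockoffs for controlled transformation selection. arXiv:2507.01732.
\bibitem[Fithian and Lei(2022)]{FL} Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.
\bibitem[Freestone et~al.(2026)]{Freestone} Freestone, J., Tarr, G., Muller, S. and Keich, U. (2026). Response-guided knockoffs for prespecified directional FDR control in linear models. arXiv:2608.29083.
\bibitem[Genovese and Wasserman(2006)]{GW} Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.} 101, 1408--1417.
\bibitem[Goeman and Solari(2011)]{GS} Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26, 584--597.
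\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Laurent and Massart(2000)]{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem[Li(1989)]{Li89} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.
\bibitem[Li and Fithian(2021)]{LF} Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\bibitem[Luo et~al.(2022)]{LFL} Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.
\bibitem[Robins and van der Vaart(2006)]{RvdV} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
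\bibitem[Rudin et~al.(1992)]{ROF} Rudin, L. I., Osher, S. and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60, 259--268.
\bibitem[Tibshirani et~al.(2005)]{fused} Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. \emph{J. R. Stat. Soc. B} 67, 91--108.
\bibitem[Wang and Ramdas(2022)]{WR} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 822--852.
\bibitem[Xu et~al.(2025)]{Xu} Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

We first prove the statements supporting Theorem~\ref{thm:fdr}, then the power bounds, and finally the results of Section~\ref{sec:disc}. We use Lemma~1 of \citet{LM}: if $g$ is standard Gaussian, $A\succeq0$ and $x>0$, then each of the inequalities
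\begin{equation}\label{eq:LM}
g^TAg\ge\tr A-2\sqrt x\|A\|_F,\qquad g^TAg\le\tr A+2\sqrt x\|A\|_F+2x\|A\|_{\op}
\end{equation}
fails with probability at most $e^{-x}$.

\subsection{Proof of Proposition~\ref{prop:incl}}

Suppose that Split Knockoff+ selects a nonempty set with threshold $T$, and let $j=\#\{i:Z_i\ge T\}$. Almost surely no $\tilde\gamma_i$ vanishes. By (K3), every selected index has a positive label and lies in the first $j$ positions. Every negative label in these positions has $W_i\le-T$. Therefore $1+N_j\le qP_j$, so $J\ge j$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

Condition on $\D_0$ and put $e=(X_c^TX_c)^{1/2}(\hat\beta-\beta^*)$. Then $L=e^TAe$. For a standard Gaussian vector $g$,
\[
\bar L:=\sum_{i\in\hat R}(1-\bar\gamma_i/\hat\gamma_i)^2=L-2\sigma e^TAg+\sigma^2g^TAg .
\]
Let $\Ev$ be the intersection of five events: the two in \eqref{eq:LM}, the event $|e^TAg|\le\sqrt{2x}\|Ae\|_2$, and the events $\sigma_-\le\sigma$ and $\sigma\le\sigma_+$. Each fails with probability at most $\delta/5$. On $\Ev$,
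\[
2\sigma|e^TAg|\le2\sigma\sqrt{2x\|A\|_{\op}L}\le L/2+4x\sigma^2\|A\|_{\op}.
\]
Since $x\ge1$ and $\|A\|_{\op}\le\|A\|_F$, it follows that
\[
L/2-6x\sigma^2\|A\|_F\le\bar L-\sigma^2\tr A\le3L/2+8x\sigma^2\|A\|_F .
\]
The left inequality gives $L\le U$. Because $\sigma_+^2=\omega\sigma_-^2$, on $\Ev$ we have $\sigma_-^2\ge\sigma^2/\omega$ and $\sigma_+^2\le\omega\sigma^2$. The right inequality then gives
\[
U\le3L+2(\omega-1)\sigma^2\tr A+28x\omega\sigma^2\|A\|_F\le\Lambda\{L+\sigma^2\Psi_0(A)\}.
\]

Finally, \eqref{eq:LM} yields $\chi_-\ge d-2\sqrt{dx}$ and $\chi_+\le d+2\sqrt{dx}+2x$. For $d\ge16x$ this gives $\omega-1\le9\sqrt{x/d}\le9/4$, and hence $\Lambda\le91x$. Only finitely many $d$ are smaller than $16x$. \qed

\subsection{Proof of Lemma~\ref{lem:reserve}}\label{sec:reserve}

Condition on $\D_1$ and identify indices with their positions $1,\dots,m'$.

\paragraph*{Step 1: an exact formula.} This step is the leave-one-out argument of \citet{BCS}, kept as an equality. Define
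\[
H_j=q(1+P_j)-N_j,\qquad J^*=\max\{0\le j\le m':H_j\ge0\},
\]
\[
b_i=\frac{1\{i\le J^*,\ i\text{ has a negative label}\}}{1+P_{J^*}} .
\]
Note that $H_0=q$ and $\sum_ib_i\le q$. Take a configuration with a negative label at $i$, and change that label to positive. For $j\ge i$, the new configuration satisfies $1+N_j\le qP_j$ exactly when the old one satisfies $H_j\ge0$. Hence the new $J$ is at least $i$ if and only if the old $J^*$ is. In that case they are equal, and the new selection has size $1+P_{J^*}$. The labels are independent, so if $o_i$ denotes the odds of a positive label at $i$,
\begin{equation}\label{eq:flip}
\E\Big[\frac{1\{i\in\SK\}}{|\SK|\vee1}\Big]=o_i\,\E[b_i].
\end{equation}

\paragraph*{Step 2: fair labels.} If $r_i\gamma_i^*\le0$, the label at $i$ is positive with some probability $\pi_i\le1/2$. Following \citet{BC19}, generate it in two stages, independently across $i$. With probability $2\pi_i$, declare $i$ \emph{free} and toss a fair coin. Otherwise fix its label to be negative. Condition on the set of free positions and on all other labels, which we call \emph{fixed}. The free labels remain independent and fair.

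Let $F_j^+$ and $F_j^-$ count the free positive and free negative labels up to position $j$. The number of incorrect discoveries is $F_J^+$. Step 1 applies to this conditional law with $o_i=1$ at free positions. Summing over these positions gives
\begin{equation}\label{eq:gap}
q-\E[\FDP(\SK)]=\E\Big[\frac{\Gamma}{1+P_{J^*}}\Big]\ge\frac{\E\Gamma}{m+1},\qquad \Gamma:=q(1+P_{J^*})-F^-_{J^*}.
\end{equation}
Here $\Gamma\ge0$, because it equals $H_{J^*}$ plus the number of fixed negative labels up to $J^*$.

\paragraph*{Step 3: one configuration with $\Gamma\ge q$.} Let $w_j=F_j^+-F_j^-$, so that $w_0=0$. We construct a configuration with $\Gamma\ge q$ and $\max_jw_j-\min_jw_j\le2$.

Start with the free labels $-,+,-,+,\dots$, and let $j$ be the resulting value of $J^*$. If $\Gamma\ge q$, we are done. Otherwise $F_j^-\ge1$. By maximality, either $j=m'$ or the label at $j+1$ is negative. There are two cases.

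Suppose that $j+1$ is free. Make its label positive. If there is a next free position $i'$, change its label from positive to negative, and otherwise set $i'=m'+1$. The counts at positions from $i'$ onward are unchanged, while now $H_{j+1}=H_j+q\ge0$. The new $J^*$ therefore lies in $[j+1,i')$. Compared with the old configuration, $F^-_{J^*}$ is the same and $P_{J^*}$ is larger by at least one. Thus $\Gamma\ge q$, and the walk $w$ stays in $\{-1,0,1\}$.

Suppose instead that $j=m'$ or that $j+1$ is fixed. The first free position is at most $j$; make its label positive. This raises $H_j$ by $1+q$. If $J^*$ remains $j$, then $\Gamma\ge1+q$. If $J^*$ increases, the fixed negative label at $j+1$ is counted and $\Gamma\ge1$. The walk stays in $\{0,1,2\}$.

\paragraph*{Step 4: many such configurations.} Let $w^0$ and $j_0$ be the walk and the value of $J^*$ just constructed. Each $H_j$ is an increasing function of $w_j$. Hence every configuration with
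\begin{equation}\label{eq:walk}
w_{j_0}=w^0_{j_0}\qquad\text{and}\qquad w_j-w_{j_0}\le w_j^0-w^0_{j_0}\quad\text{for all }j>j_0
\end{equation}
has $J^*=j_0$ and the same value of $\Gamma$. The two events in \eqref{eq:walk} are independent.

For $0\le f\le m$, put $c_f=2^{-f}\binom f{\lfloor f/2\rfloor}$, so that $c_f\ge\{2(m+1)\}^{-1/2}$. A simple random walk of length $f$ ends at any attainable value in $[-2,2]$ with probability at least $c_f/2$. This bounds the probability of the first event.

The second event holds if the first two free labels after $j_0$, as far as they exist, are negative, and the walk never afterwards rises above the level then reached. By the reflection principle, a walk of length $f$ never rises above its start with probability $c_f$. Therefore \eqref{eq:walk} has probability at least
\[
\frac12\cdot\frac14\cdot\frac1{2(m+1)}=\frac1{16(m+1)} .
\]
So $\E\Gamma\ge q/\{16(m+1)\}$. Substituting in \eqref{eq:gap} and averaging over the conditioning of Step 2 proves the lemma. \qed

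\subsection{Proof of Lemma~\ref{lem:add}}

Fix $\D_1$ in the stated event. Then $Q=\hat R$ and $L\le\eta|Q|\le h$. Hence all but at most $h$ members of $Q$ satisfy $0<\gamma_i^*/\hat\gamma_i<2$. Each of these has a correct sign. Moreover, each either has $Z_i=0$ or receives a negative label with probability at least
\[
\Phi\Big(-\frac{|\gamma_i^*|}{\sigma\sqrt{\Delta_i}}\Big)\ge\Phi\Big(-\frac{2|\hat\gamma_i|}{\sigma_-\sqrt{\Delta_i}}\Big).
\]
Let $Y$ be the number of members of $Q$ without a positive label. It is a sum of independent indicators with mean at least $G-h\ge16h/q$. Chernoff's bound gives $\Prob[Y<8h/q]\le e^{-2h}$. In the notation of Section~\ref{sec:reserve}, on $\{Y\ge8h/q\}$,
\[
\FDP(\hat S)\le\Xi:=\frac{F_J^++h}{P_J+8h/q}.
\]

Condition as in Step 2 there, and set $\M_j=F_j^+/(1+F_j^-)$. If fewer than $h$ positions are free, then $\Xi\le q/4\le qm/(m+1)$. Otherwise let $j_h$ be the $h$-th free position. If $f$ free labels occur up to $j$, then $\M_j<1/2$ means $F_j^+\le f/3$. By Hoeffding's inequality this has probability at most $e^{-f/18}$. Thus, outside an event of probability at most $me^{-h/18}$, we have $\M_j\ge1/2$ for all $j\ge j_h$. Assume that this holds.

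If $J<j_h$, then $\Xi\le q/4\le q\M_{j_h}/2$. If $J\ge j_h$, then $qP_J\ge1+F_J^-$ and $h\le2h\M_J$, so
\[
\Xi\le q\M_J\,\frac{1+F_J^-+2h}{1+F_J^-+8h}\le q\M_J\Big(1-\frac6{m+9}\Big).
\]
In both cases $\Xi\le\frac{qm}{m+1}\M_{J\vee j_h}$.

Let $\mathcal G_j$ be generated by $F_j^+$ and the labels after position $j$. As $j$ decreases, $\M_j$ is a supermartingale for this filtration, with $\E\M_{m'}\le1$; this is the martingale lemma of \citet{BC15}. The time $J\vee j_h$ is a stopping time in the same direction, so $\E\M_{J\vee j_h}\le1$. On the exceptional events we use $\FDP\le1$. By the definition of $h$,
\[
\E[\FDP(\hat S)\mid\D_1]\le\frac{qm}{m+1}+(m+1)e^{-h/18}\le q-\frac{3q}{4(m+1)}\le q-\delta_q .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Write $t=t_*$, and note that $t\le\eta/180$ because $\Lambda\ge45$. Let $R^*$ attain $\kappa_c(t/16)$. We may assume $|R^*|>5\eta k$. Put $e=(X_c^TX_c)^{1/2}(\hat\beta-\beta^*)$, so that $\|e\|_2^2\le B\sigma^2$. Then
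\[
\sum_{i\in R^*}(\hat\gamma_i/\gamma_i^*-1)^2=e^TA_{\gamma^*}(R^*)e\le B\sigma^2\|A_{\gamma^*}(R^*)\|_{\op}\le t|R^*|/16 .
\]
The set $R'=\{i\in R^*:|\hat\gamma_i|\ge|\gamma_i^*|/2\}$ therefore has $|R'|\ge(1-t/4)|R^*|$. Since $A_{\hat\gamma}(R')\preceq4A_{\gamma^*}(R^*)$,
\[
\hat\sigma^2\Psi_B(A_{\hat\gamma}(R'))\le t|R^*|/2\le t|R'| .
\]
Thus $R'$ is feasible in \eqref{eq:program}, and $|\hat v|\ge(1-t/4)|R^*|\ge4\eta k$.

The weight that $\hat v$ puts on incorrect signs is at most
\[
e^TA_{\hat\gamma}(\hat v)e\le\sigma^2\Psi_B(A_{\hat\gamma}(\hat v))\le2t|\hat v| .
\]
At most $k$ indices have correct signs, and those among them with $\hat v_i<\eta$ carry weight at most $\eta k$. Hence the number $K$ of correct signs in $\hat R$ satisfies $K\ge(1-2t)|\hat v|-\eta k$. This gives both
\[
K\ge|R^*|-2\eta k\qquad\text{and}\qquad|\hat R|\ge|\hat v|/2 .
\]

It remains to show that $\hat R$ is certified. We have $A\preceq A_{\hat\gamma}(\hat v)/\eta$ and $L\le B\sigma^2\|A\|_{\op}$. By Lemma~\ref{lem:cert}, on $\Ev$,
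\[
U\le\Lambda\sigma^2\Psi_B(A)\le\frac{2\Lambda t|\hat v|}\eta\le\frac{4\Lambda t}\eta|\hat R|=\eta|\hat R| .
\]
So $Q=\hat R$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

In this proof \eqref{eq:A} refers to the full design, so $a_i=(X^TX)^{-1/2}D_i$ and $d=n-p$. Steps 1 and 2 hold for any $t>0$ and $\eta\in(0,1)$.

\paragraph*{Step 1: duality.} We claim that there are $M\succeq0$ with $\|M\|_F\le1$ and $I\subseteq S_1$ such that
\begin{equation}\label{eq:dual}
|I|\le k\{\kappa(t)+3\eta\},\qquad
\sigma^2a_i^T(M+d^{-1/2}I_p)a_i\ge\frac{t\eta^2}2(\gamma_i^*)^2\quad\text{for }i\in S_1\setminus I .
\end{equation}
Let $\tau=2/(t\eta)$ and $\psi_i(M)=\tau\sigma^2a_i^T(M+d^{-1/2}I_p)a_i/(\gamma_i^*)^2$. For $A\succeq0$, the norm $\|A\|_F$ is the maximum of $\tr(AM)$ over $M\succeq0$ with $\|M\|_F\le1$. Apply the minimax theorem to $\sum_{i\in S_1}v_i\{1-\psi_i(M)\}$, which is affine in each of two variables ranging over compact convex sets. This gives
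\[
\mathcal K:=\max_{v\in[0,1]^{S_1}}\big\{|v|-\tau\sigma^2\Psi_0(A_{\gamma^*}(v))\big\}=\min_M\sum_{i\in S_1}\{1-\psi_i(M)\}_+ .
\]
Let $v$ attain the maximum. Since $\mathcal K\ge0$, we have $\tau\sigma^2\Psi_0(A_{\gamma^*}(v))\le|v|$. If $|v|>2\eta k$, the set $R=\{i:v_i\ge\eta\}$ satisfies
\[
|R|\ge|v|-\eta k\ge|v|/2,\qquad \sigma^2\Psi_0(A_{\gamma^*}(R))\le\frac{|v|}{\tau\eta}\le t|R|,
\]
so $|R|\le k\kappa(t)$. In all cases, therefore, $\mathcal K\le|v|\le k\{\kappa(t)+2\eta\}$.

Take a minimizing $M$ and put $I=\{i\in S_1:\psi_i(M)<\eta\}$. Then $(1-\eta)|I|\le\mathcal K$, so $|I|\le\mathcal K+\eta k$. This proves \eqref{eq:dual}.

\paragraph*{Step 2: a perturbation that changes signs.} Put $\theta=(X^TX)^{1/2}\beta$, so that $D_i^T\beta=a_i^T\theta$. After a rotation, $y$ consists of independent vectors $\bar\theta\sim\Nm(\theta,\sigma^2I_p)$ and $z\sim\Nm(0,\sigma^2I_d)$. Let $\Prob^*$ be their law at $(\beta^*,\sigma)$.

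For $0<\lambda\le1/16$, set $\Omega=\lambda(M+d^{-1/2}I_p)$. Draw $u\sim\Nm(0,\sigma^2\Omega)$, and generate the data with parameter $\theta^*+u$ and noise variance $\sigma^2(1-\lambda/\sqrt d)$. Under the marginal law $\bar\Prob$ of the data,
\[
\bar\theta\sim\Nm\big(\theta^*,\sigma^2(I_p+\lambda M)\big),\qquad z\sim\Nm\big(0,\sigma^2(1-\lambda/\sqrt d)I_d\big),
\]
independently. We have $r-\log(1+r)\le r^2/2$ for $r\ge0$, and $-r-\log(1-r)\le r^2$ for $0\le r\le1/2$. The formula for the divergence between Gaussian laws then gives
\begin{equation}\label{eq:KL}
\KL(\bar\Prob\,\|\,\Prob^*)\le\lambda^2/4+\lambda^2/2 .
\end{equation}
Let $\mathcal F_i$ be the event $\sign(\gamma_i^*)a_i^Tu\le-|\gamma_i^*|$. On this event, reporting the sign of $\gamma_i^*$ is an error under the perturbed parameter. By \eqref{eq:dual},
\begin{equation}\label{eq:change}
\Prob[\mathcal F_i]\ge\Phi\Big(-\sqrt{2/(\lambda t\eta^2)}\Big)\qquad\text{for }i\in S_1\setminus I .
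\end{equation}

\paragraph*{Step 3: the data say little about each $\mathcal F_i$.} The squared multiple correlation of $a_i^Tu$ with the data is
\[
r_i^2=\frac{a_i^T\Omega(I_p+\lambda M)^{-1}\Omega a_i}{a_i^T\Omega a_i}\le\|\Omega\|_{\op}\le2\lambda .
\]
Their mutual information is thus $-\frac12\log(1-r_i^2)\le2\lambda$. Compare the joint law of $(a_i^Tu,y)$ with the product of the law of $a_i^Tu$ and $\Prob^*$. The divergence between them equals this mutual information plus $\KL(\bar\Prob\|\Prob^*)$. By \eqref{eq:KL} and Pinsker's inequality, their total variation distance is at most $\frac43\sqrt\lambda$.

\paragraph*{Step 4: conclusion.} For $i\in S_1$ define
\[
\phi_i=\frac{1\{i\in\hat S,\ \hat r_i=\sign(\gamma_i^*)\}}{|\hat S|\vee k}\in[0,1/k].
\]
Any auxiliary randomness is included in the data, which changes none of the distances above. Since $K\le k$, we have $K/k\le K/(|\hat S|\vee k)+\FDP$. Hence
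\begin{equation}\label{eq:phi}
\Pow\le\sum_{i\in S_1}\E^*\phi_i+q .
\end{equation}
Take $t=288\eta^{-4}$ and $\lambda=\eta^2/16$. Then \eqref{eq:change} is at least $\Phi(-1/3)>1/3$, and the distance in Step 3 is at most $\eta/3$. Validity holds at every perturbed parameter, so
\[
q\ge\sum_{i\in S_1\setminus I}\E[\phi_i1_{\mathcal F_i}]\ge\frac13\sum_{i\in S_1\setminus I}\E^*\phi_i-\frac\eta3 .
\]
The indices in $I$ contribute at most $|I|/k$ to \eqref{eq:phi}. Thus $\Pow\le|I|/k+4q+\eta$, and \eqref{eq:dual} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}

Use all the data as $\D_c$, take $B=0$ and $\delta=\eta$, and let the pilot be the constant pair equal to $(\beta^*,\sigma)$. By Theorem~\ref{thm:fdr}(b), the resulting $Q$ is valid at level $\eta$ over all parameter values. Theorem~\ref{thm:power} gives the lower bound with $t_\eta=\eta^2/(64\sup_d\Lambda)$. The upper bound is Theorem~\ref{thm:converse}. Letting $\eta\to0$ slowly shows that (ii) implies (i).

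By \eqref{eq:explicit}, the left side of \eqref{eq:criterion} is within a factor two of $\{\sigma^2\Psi_0(A_{\gamma^*}(R))/k\}^2$. Thus (iii) implies (ii), and the reverse implication follows by letting $t\to0$ slowly.

Finally, suppose that (i) holds but $\kappa(t)\le1-c$ along a subsequence, for some $t,c>0$. Apply Steps 1 and 2 of Section~\ref{sec:converse} with $\eta=c/6$ and $\lambda=1/16$. Then $|S_1\setminus I|\ge ck/2$, and the right side of \eqref{eq:change} is a constant $\pi_0>0$.

Let $Y=\sum_{i\in S_1}(1/k-\phi_i)\in[0,1]$. By (i) and \eqref{eq:phi}, $\E^*Y\to0$. For any event $\mathcal B$, the data processing inequality gives
\[
\bar\Prob[\mathcal B]\log(1/\Prob^*[\mathcal B])\le\KL(\bar\Prob\|\Prob^*)+\log2 .
\]
By \eqref{eq:KL}, $Y\to0$ in probability under $\bar\Prob$ as well, so $\bar\E Y\to0$. The levels of the selectors are therefore at least
\[
\sum_{i\in S_1\setminus I}\E[\phi_i1_{\mathcal F_i}]\ge\frac1k\sum_{i\in S_1\setminus I}\Prob[\mathcal F_i]-\bar\E Y\ge\frac{c\pi_0}2-o(1).
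\]
This contradicts (i). \qed

\subsection{Proof of Theorem~\ref{thm:full}}

Since $m\ge k\to\infty$, we have $\delta_q\to0$. Also $x=O(\log m)$, so Lemma~\ref{lem:cert} eventually gives $\omega\le4$ and $\Lambda=O(\log m)$. If $\eta\to0$ slowly enough, then $\kappa_c(t_*/16)\to1$.

Work on the event that $\Ev$ holds and the pilot is accurate. It is determined by $\D_1$ and has probability tending to one. By Theorem~\ref{thm:power}, $Q$ has $k-o(k)$ correct discoveries. Since $L\le\eta|Q|$, we have $|Q|=k+o(k)$ and $h=o(k)$. For the same reason, the set
\[
Q'=\{i\in Q:\gamma_i^*/\hat\gamma_i\ge1/2\}\subseteq S_1
\]
has size at least $(1-4\eta)|Q|=k-o(k)$. With $z_i=|\gamma_i^*|/(\sigma\sqrt{\Delta_i})\le|\mu_i|$, the bound $\sigma_-\ge\sigma/2$ gives
\[
G\ge\sum_{i\in Q'}\Phi(-8z_i).
\]
If $G\ge17h/q$, then $\hat S$ contains all the correct discoveries of $Q$. Under (i), this eventually always happens.

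Otherwise $G=o(k)$, so for every fixed $C$ only $o(k)$ indices of $S_1$ have $z_i\le C$. Hence $\sum_{i\in S_1}\Phi(-z_i)=o(k)$. By (K2) and Markov's inequality, only $o_P(k)$ of the indices with $r_i\gamma_i^*>0$ receive negative labels. Under (ii), at $j=k\wedge m'$ we obtain $N_j=o_P(k)$ and $P_j=k-o_P(k)$. Thus $J\ge j$ except on an event of vanishing probability, and $\SK$ makes $k-o_P(k)$ correct discoveries. \qed

\subsection{Proof of Proposition~\ref{prop:barrier}}

(a) Given $\D_1$, (K2) and $\Delta_i\ge V_{ii}$ imply $o_i\le\Phi(\bar\mu)/\Phi(-\bar\mu)$. Summing \eqref{eq:flip} over all positions gives $\Prob[\SK\ne\emptyset\mid\D_1]\le q\Phi(\bar\mu)/\Phi(-\bar\mu)$. Now use Proposition~\ref{prop:incl}.

(b) For $i\in S_1$, let $\beta^{(i)}=\beta^*-\gamma_i^*(X^TX)^{-1}D_i/V_{ii}$. Then $D_i^T\beta^{(i)}=0$ and $\|X(\beta^{(i)}-\beta^*)\|_2=\sigma|\mu_i|$. The two laws of $y$ are within $\bar\mu/\sqrt{2\pi}$ in total variation. Their likelihood ratio $\mathcal L_i$ satisfies $\E^*\mathcal L_i^r\le\exp\{r(r-1)\bar\mu^2/2\}$ for $r\ge1$. With $r=1+\sqrt{2\log k}/\bar\mu$,
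\[
\E^*\max_{i\in S_1}\mathcal L_i\le k^{1/r}\exp\{(r-1)\bar\mu^2/2\}\le\exp\big(\bar\mu\sqrt{2\log k}\big).
\]
Let $\phi_i'=1\{i\in\hat S\}/(|\hat S|\vee k)$. The budget inequality at $\beta^{(i)}$ gives
\[
\sum_{i\in S_1}\E^*\phi_i'\le\frac{\bar\mu}{\sqrt{2\pi}}+\sum_{i\in S_1}\E^*[\mathcal L_ib_i]\le\frac{\bar\mu}{\sqrt{2\pi}}+q\exp\big(\bar\mu\sqrt{2\log k}\big).
\]
A budgeted selector controls the ordinary FDR. For any selector that does so, the argument for \eqref{eq:phi} with signs ignored gives
\begin{equation}\label{eq:phiprime}
\Pow\le\sum_{i\in S_1}\E^*\phi_i'+q .
\end{equation}
This proves (b).

(c) For $\SK$, use \eqref{eq:flip}, noting that $o_i=1$ at a null, and set $b_i=0$ when $Z_i=0$.

For calibrated knockoffs, let $P(w)=\#\{j:W_j\ge w\}$ and $N(w)=\#\{j:W_j\le-w\}$. \citet[Definition~3.1 and the proof of Theorem~3.1]{LFL} bound the expected contribution of a null $i$ by
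\[
\E\Big[\frac{q\,1\{W_i\ge w^*\}}{1+N(w^*)}\Big],
\]
where $w^*$ is the least threshold with $1+N(w)\le qP(w)$ or $P(w)<1/q$. Define $w^\circ$ by the same rule with $(P,N)$ replaced by $(P+1,N-1)$. The sign of a null $W_i$ is fair given $|W_i|$ and the other statistics. Changing it from negative to positive, as in Step 1 of Section~\ref{sec:reserve}, shows that the last expectation equals
\[
\E\Big[\frac{q\,1\{W_i\le-w^\circ\}}{N(w^\circ)\vee1}\Big].
\]
The variables inside this expectation sum over $i$ to at most $q$. \qed

\subsection{Proof of Corollary~\ref{cor:tv}}

\paragraph*{Parts (a) and (b).} There are at most $p^2$ rectangles or intervals. Hence $X_0(\hat\beta-\beta^*)$ lies in one of at most $p^{2\ell}$ fixed subspaces of dimension at most $\ell+1$. By the least squares inequality, its norm is at most twice the largest norm of the projections of the noise onto these subspaces. Apply \eqref{eq:LM} with $x=(2\ell+1)\log p$ and a union bound. With probability at least $1-1/p$,
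\[
\|X_0(\hat\beta-\beta^*)\|_2^2=O(\sigma^2\ell\log p).
\]
The eigenvalue assumption transfers this bound to $X_c$. Also $\hat\sigma/\sigma\to1$ in probability, since $n_0-p\ge p$. So the pilot is accurate with probability tending to one.

In both settings $\|D\|_{\op}^2\le8$, $1\le\|D_i\|_2^2\le2$ and $k\le m\le2p\le2d$. Thus $V_{ii}\asymp1/n$, and $\sigma^2A_{\gamma^*}(S_1)$ has rank at most $k$ and operator norm $O(\mu^{-2})$. Therefore
\[
\frac{\sigma^2\Psi_B(A_{\gamma^*}(S_1))}k=O\Big(\frac{\sqrt k+k/\sqrt d+B}{k\mu^2}\Big)=O\Big(\frac1{\mu^2\sqrt k}\Big).
\]
Part (a) follows from Theorems~\ref{thm:fdr}(b) and~\ref{thm:power}. Since $\log p=O(\sqrt k)$, we have $\min\{k,d\}/\log m\to\infty$, and part (b) follows from Theorem~\ref{thm:full}(i).

\paragraph*{Part (c).} Keeping only the diagonal terms in \eqref{eq:explicit} gives, for some constant $c>0$ and all $R\subseteq S_1$,
\[
\sigma^2\Psi_0(A_{\gamma^*}(R))\ge\frac{c|R|}{\mu^2\sqrt k}.
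\]
So for each fixed $t$, eventually $\kappa(t)=0$. Theorem~\ref{thm:converse} gives the first claim.

For the single rectangle, the boundary edges form vertex-disjoint paths of length one or two. Hence the rows $D_{S_1}$ satisfy $D_{S_1}D_{S_1}^T\succeq I_k$. Let $V_1$ be the $S_1\times S_1$ block of $V$ and $\Theta=\diag(\gamma^*_{S_1})$. For $\xi$ uniform on $\{\pm1\}^{S_1}$, define
\[
\beta(\xi)=\beta^*+(X^TX)^{-1}D_{S_1}^TV_1^{-1}\Theta\xi,\qquad H=\sigma^{-2}\Theta V_1^{-1}\Theta .
\]
Then $D_i^T\beta(\xi)=\gamma_i^*(1+\xi_i)$ for $i\in S_1$, and $\|H\|_F=O(\mu^2\sqrt k)\to0$.

Let $\bar\Prob$ be the mixture law of $y$. Let $\xi'$ be an independent copy of $\xi$, and let $g,g'$ be independent standard Gaussian vectors. Applying $\cosh r\le e^{r^2/2}$ to each of $\xi$ and $\xi'$ gives
\[
1+\chi^2(\bar\Prob\,\|\,\Prob^*)=\E e^{\xi^TH\xi'}\le\E e^{g^THg'}=\det(I_k-H^2)^{-1/2}\to1 .
\]
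Changing $\xi_i$ moves the mean of $y$ by $2\sigma\sqrt{H_{ii}}=o(\sigma)$. So the law of $y$ given $\xi_i=-1$ is within $o(1)$ of $\Prob^*$ in total variation, uniformly in $i$. Since $i$ is null when $\xi_i=-1$, control of the ordinary FDR gives
\[
q\ge\sum_{i\in S_1}\E[\phi_i'1\{\xi_i=-1\}]\ge\frac12\sum_{i\in S_1}\E^*\phi_i'-o(1).
\]
By \eqref{eq:phiprime}, the power is at most $3q+o(1)$.

\paragraph*{Part (d).} This follows from Proposition~\ref{prop:barrier}(a) and (b). \qed

\end{document}
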